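# A Short Proof of the Regret Bound for Optimistic Optimization on a Learned Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box function of many variables often depends on only a few directions, and an optimizer can save evaluations by searching along an estimate of them. For a function of $m$ directions in $d$ dimensions, Sunkara and Tripathy (2025) state that doing so multiplies the exponent in the simple regret of SequOOL by $\beta=1+\frac{d-m}{2m-1}$. We replace their comparison of three partitioning schemes by one volume estimate, which gives the factor $d/m\ge\beta$. Their statement needs a correction. Its proof relies on two unstated conditions, and we show that the claimed rate fails if either is dropped. We prove the theorem under these conditions. For almost every subspace, they follow from the original hypotheses when the maximizers are interior.

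## 1. INTRODUCTION AND MOTIVATION

Optimistic optimization algorithms search a tree of nested cells and refine the cells whose sampled values are highest (Munos, 2011). Their guarantees involve two parameters of the tree (Grill et al., 2015). The rate $\rho$ says how quickly the cell around a maximizer improves with depth. The near-optimality dimension $\eta$ says how many other cells compete with it.

Sunkara and Tripathy (2025), cited below as [ST], run the SequOOL algorithm of Bartlett et al. (2019) on a tree built in a learned $m$-dimensional subspace. Their main result [ST, Theorem 4.8] bounds its regret using the parameters of the default tree in $d$ dimensions. The proof transfers these parameters to a tree in the true subspace, and from there to the learned tree. It uses eleven lemmas and then applies the regret theorem for SequOOL.

We argue directly on the learned tree. If SequOOL discards the cell containing a maximizer, then many cells have centres that are at least as good. Sliding these cells along the directions in which the function is constant sweeps out disjoint sets. All of these sets lie close to near-optimal cells of the default tree, so their number is bounded by a ratio of volumes.

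Our contributions are as follows.

- We prove the bounds in Table 1 from two short lemmas, without citing any regret theorem. Section 4 contains the whole proof.
- We show that the theorem is false exactly as printed. We make explicit the two conditions that its proof relies on, show that neither can be dropped, and give criteria under which both are automatic.
- Under these conditions we recover the published inequality with its constants. It holds for all large budgets when $\eta>0$, and for all budgets in an explicit range of parameters. An example shows that some such restriction is necessary.

| | Default SequOOL | Stated in [ST] | Theorem 4.3 |
|---|---|---|---|
| $\eta=0$ | $\rho^{\tilde\Omega(n)}$ | $\rho^{\beta\tilde\Omega(n)}$ | $\rho^{(d/m)\tilde\Omega(n)}$ |
| $\eta>0$ | $\tilde O(n^{-1/\eta})$ | $\tilde O(n^{-\beta/\eta})$ | $\tilde O(n^{-(d/m)/\eta})$ |

*Table 1. Simple regret with budget $n$. Since $\frac dm-\beta=\frac{(m-1)(d-m)}{m(2m-1)}$, the polynomial rate improves whenever $1<m<d$.*

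**Related works.** The closest work is [ST], and we know of no other proof of its theorem. From it we take the placement of a maximizer in the learned subspace (Lemma 4.5 there). We also take the idea that one good point gives a whole fibre of good points (Lemma 4.3 there). Following the optimal cell until it is first left unopened is the method of Bartlett et al. (2019). Bounding a count of near-optimal points by a volume is standard; see, for example, Bachoc et al. (2021).

Search in a random subspace is analysed by Wang et al. (2016) for Bayesian optimization and by Qian and Yu (2016) for optimistic optimization. Letham et al. (2020) discuss the difficulties that arise when an embedded search region leaves the original domain. Our first two examples exploit this feature of embeddings.

## 2. PROBLEM SETUP & ASSUMPTIONS

Let $1\le m<d$ and $\mathcal X=[-1,1]^d$. The objective is a multi-index function $f(x)=g(Ax)$ on $\mathbb R^d$, where $g$ is Lipschitz and $A\in\mathbb R^{m\times d}$ has orthonormal rows. Write $f^*=\max_{\mathcal X}f$. An algorithm returning $\hat x(n)$ has simple regret $r_n=f^*-f(\hat x(n))$. Unmarked norms are Euclidean or spectral.

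Let $\hat A\in\mathbb R^{m\times d}$ have orthonormal rows, with $\operatorname{dist}(A,\hat A)=\|A^\top A-\hat A^\top\hat A\|<1$. The smallest singular value of $M=A\hat A^\top$ is the cosine of the largest principal angle, namely $\sigma=\sqrt{1-\operatorname{dist}^2(A,\hat A)}$ (Chen et al., 2021, Lemma 2.5). Set
$$\hat\alpha=\sqrt{dm}/\sigma,\qquad \chi=\|M\|/\sigma .$$
The condition number $\chi$ is at most $1/\sigma$, and equals $1$ when $m=1$.

**Definition 2.1.** The default scheme on a cube trisects its cells along the coordinate axes in cyclic order, one axis per depth. Let $\mathcal P$ be the default scheme on $\mathcal X$. The learned scheme $\hat{\mathcal A}$ is the image under $\hat A^\top$ of the default scheme on $[-\hat\alpha,\hat\alpha]^m$. It partitions the search region $S=\hat A^\top[-\hat\alpha,\hat\alpha]^m$.

The next two items are the hypotheses of [ST].

**Assumption 2.2.** There are $\nu>0$ and $\rho\in(0,1)$ such that, for all $h\ge0$, we have $f\ge f^*-\nu\rho^h$ on every depth-$h$ cell of $\mathcal P$ containing a maximizer.

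**Definition 2.3.** Given $C>1$, the near-optimality dimension is the least $\eta\ge0$ such that, for all $h\geq 0$, at most $C\rho^{-\eta h}$ depth-$h$ cells of $\mathcal P$ satisfy $\sup f\ge f^*-3\nu\rho^h$.

There are $3^h$ cells at depth $h$, and the cells at depth $dk$ are cubes. So the following holds with $\mathcal D=\mathcal X$, for all integers $k\ge0$:
$$\begin{gathered}\rho^{-\eta}\le3,\quad\text{and}\quad\{x\in\mathcal D: f(x)\ge f^*-\nu\rho^{dk}\}\\ \text{is covered by at most } C\rho^{-\eta dk}\text{ cubes of side }2\cdot3^{-k}.\end{gathered}\tag{1}$$
This is all we use about $C$ and $\eta$. We therefore also allow the count to be taken on any compact set $\mathcal D\supseteq\mathcal X$ for which (1) holds.

Two things are missing from these hypotheses. A cell need not surround its maximizer, so Assumption 2.2 may control $f$ on one side only. Also, $S$ extends beyond $\mathcal X$, where nothing has been counted.

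**Assumption 2.4.** There are a maximizer $x^*\in\mathcal X$ and constants $\delta\in(0,1]$, $V>0$ such that:

**(a)** $f(x^*+v)\ge f^*-\nu\rho^{dk}$ for all integers $k\ge0$ and all $\|v\|\le\delta3^{-k}$.

**(b)** If $y\in S$ and $f(y)\ge\min_{\|v\|\le\delta}f(x^*+v)$, then the fibre $F_y=\{x\in\mathcal D:Ax=Ay\}$ is nonempty. When $\eta>0$, its $(d-m)$-dimensional volume is at least $V$.

Part (a) is local smoothness in the sense of Munos (2011). The proof in [ST] in effect assumes it when placing the optimal cell of one scheme inside that of another. Part (b) is assumed in the proof of [ST, Lemma 4.3], whose count of the cells along a fibre corresponds to $V=(2/\sqrt d)^{d-m}$. It holds with this $V$ for every $f$ if $\mathcal D$ contains the unit neighbourhood of $S$.

Outside degenerate cases, Assumption 2.4 adds nothing to the original hypotheses. The next three statements are proved in Section 7 and are not needed for Theorem 4.3.

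**Proposition 2.5.** *Suppose that Assumption 2.2 holds and that*

1. *every $y\in S$ with $f(y)\ge f^*$ has $Ay$ in the interior of $A\mathcal X$;*
2. *either $\rho^d\ge1/3$, or the row space of $A$ contains no coordinate axis.*

*Then Assumption 2.4 holds with $\mathcal D=\mathcal X$.*

Neither part of Assumption 2.4 can be dropped. The following examples have $d=4$ and $m=1$, satisfy all the hypotheses of [ST], and work for every $\hat A$.

**Example 2.6.** There is a function satisfying (a), with $\beta/\eta=4/3$, for which $r_n\ge n^{-1-o(1)}$ along a sequence of budgets.

**Example 2.7.** There is a function satisfying (b) for a suitable $\mathcal D$, with $\beta/\eta=20/3$, for which $r_n\ge n^{-25/4-o(1)}$ along a sequence of budgets.

## 3. THE ALGORITHM AND ITS PUBLISHED GUARANTEE

**Two-stage algorithm.** The first stage of [ST] estimates $\hat A$. The analysis uses only $\operatorname{dist}(A,\hat A)<1$, so we take $\hat A$ as given. The second stage runs SequOOL on $\hat{\mathcal A}$ with budget $n$. As in the analysis of [ST], points of $S$ are evaluated without projection onto $\mathcal X$. To *open* a cell is to evaluate $f$ at the centres of its three children.

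> **Algorithm 1.** SequOOL (Bartlett et al., 2019)
>
> 1. Set $N=\lfloor n/\sum_{t=1}^n t^{-1}\rfloor$ and open the root.
> 2. For $h=1,\dots,N$, open the $\lfloor N/h\rfloor$ evaluated depth-$h$ cells with the largest values, or all of them if there are fewer.
> 3. Return the best evaluated point.

**Published guarantee.** For $c>0$ define
$$\Phi(c)=\begin{cases}\rho^{N/c}&\text{if }\eta=0,\\[2pt] (\tilde n/\log\tilde n)^{-1/\eta},\quad \tilde n=N\eta\log(1/\rho)/c,&\text{if }\eta>0.\end{cases}$$
When $\eta>0$, a bound involving $\Phi(c)$ is asserted only for $\tilde n\ge e$. The same proviso appears in Corollary 6 of Bartlett et al. (2019), which [ST] applies. In this notation, [ST, Theorem 4.8] reads
$$r_n\le\Gamma\,\Phi(C_1)^{\beta},\qquad C_1=KC\rho^{\eta(\tilde h_4-\tilde h_3)},\qquad K=3^dd^{d-m}(48\sqrt m)^m.\tag{$\star$}$$
The constants $\Gamma,\tilde h_3,\tilde h_4$ are recalled in Section 6.

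## 4. THEORETICAL ANALYSIS

We first bound the number of cells that can outrank the optimal cell, and then convert this count into a regret bound. Assumptions 2.2 and 2.4 are in force throughout.

A depth-$h$ cell $Q$ of $\hat{\mathcal A}$ has half-sides at most $\hat\alpha3^{-\lfloor h/m\rfloor}$ and volume $(2\hat\alpha)^m3^{-h}$. If $y$ is its centre, then
$$\sup_{z\in AQ}\|z-Ay\|\le m\sqrt d\,\chi\,3^{-\lfloor h/m\rfloor},\qquad \operatorname{vol}(AQ)\ge(2\sqrt{dm})^m3^{-h},\tag{2}$$
where the second bound uses $|\det M|\ge\sigma^m$. Moreover $A\mathcal X\subseteq AS$, because $\|M^{-1}Ax\|\le\sqrt d/\sigma\le\hat\alpha$ for $x\in\mathcal X$.

Take $y^*\in S$ with $Ay^*=Ax^*$, and let $y_h$ be the centre of the depth-$h$ cell containing $y^*$. Let $R_h$ be the number of depth-$h$ cells whose centre $y$ satisfies $f(y)\ge f(y_h)$. Put
$$q=\left\lceil\log_3\frac{m\sqrt d\,\chi}{\delta}\right\rceil,\qquad b=\max\left\{2,\ \frac{4^d}{V(2\sqrt{dm})^m}\right\}.$$

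**Lemma 4.1.** *Let $k=\max\{0,\lfloor h/m\rfloor-q\}$. Then*
$$R_h\le bC\,3^{h-mk}\rho^{-\eta mk}.$$
*If $k\ge1$, then also $f(y_h)\ge f^*-\nu\rho^{dk}$.*

*Proof.* If $k=0$, use $R_h\le3^h$. Let $k\ge1$. By (2), the image under $A$ of each depth-$h$ cell lies within $\delta3^{-k}$ of the image of its centre. In particular $v=A^\top(Ay_h-Ax^*)$ has norm at most $\delta3^{-k}$, and $f(y_h)=f(x^*+v)$. So (a) gives the second claim, and (b) applies to the centres of all $R_h$ cells.

Let $Z\subseteq\mathbb R^m$ be the union of the images of these cells. The images are disjoint because $M$ is invertible, so
$$\operatorname{vol}(Z)\ge R_h(2\sqrt{dm})^m3^{-h}.$$
Double each cube in (1) about its centre, and let $U\subseteq\mathbb R^d$ be the union of the doubled cubes.

Consider $z\in Z$, coming from a cell with centre $y$. On $F_y$ the function equals $f(y)\ge f^*-\nu\rho^{dk}$, so the original cubes cover $F_y$. As $\|z-Ay\|\le3^{-k}$,
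$$F_y+A^\top(z-Ay)\subseteq\{x\in U:Ax=z\}.$$

If $\eta>0$, the slice of $U$ over each $z\in Z$ therefore has volume at least $V$. Fubini's theorem gives $V\operatorname{vol}(Z)\le\operatorname{vol}(U)\le C\rho^{-\eta dk}(4\cdot3^{-k})^d$. Since $\rho^{-\eta}\le3$,
$$R_h\le bC\,3^h(\rho^{-\eta}/3)^{dk}\le bC\,3^h(\rho^{-\eta}/3)^{mk}.\tag{3}$$

If $\eta=0$, the slices are nonempty, so $Z\subseteq AU$. The set $AU$ is covered by at most $C$ balls of radius $2\sqrt d\,3^{-k}$. Hence $\operatorname{vol}(Z)\le C(4\sqrt d)^m3^{-mk}$, and $R_h\le(2/\sqrt m)^mC\,3^{h-mk}\le2C\,3^{h-mk}$. ∎

The second lemma is the inversion step of Bartlett et al. (2019).

**Lemma 4.2.** *If $J>0$ and $N\le cJ\rho^{-\eta J}$, then $\rho^J\le\Phi(c)$.*

*Proof.* For $\eta=0$ the hypothesis says $J\ge N/c$. For $\eta>0$ it says $u\log u\ge\tilde n$, where $u=\rho^{-\eta J}>1$. If $u<\tilde n/\log\tilde n$, then $u<\tilde n$ and so $u\log u<\tilde n$, a contradiction. Thus $\rho^J=u^{-1/\eta}\le\Phi(c)$. ∎

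**Theorem 4.3.** *Under Assumptions 2.2 and 2.4, SequOOL on $\hat{\mathcal A}$ satisfies*
$$r_n\le\nu\rho^{-d}\,\Phi(C_0)^{d/m},\qquad C_0=(q+1)\,3^{m(q+1)}\,bC.$$

*Proof.* Let $h\in[1,N+1]$ be the first depth at which the cell containing $y^*$ is not opened, and let $k$ be as in Lemma 4.1. The point $y_h$ was evaluated, and $\lfloor N/h\rfloor$ other cells were opened in preference to its cell. Hence $N<hR_h$.

If $k\ge1$, the lemma gives $r_n\le\nu\rho^{dk}$. The same holds for $k=0$ by Assumption 2.2 at depth $0$, because the origin is evaluated.

By the definition of $k$, we have $h\le m(k+q+1)-1\le(q+1)m(k+1)$. Inserting the lemma's count into $N<hR_h$, we obtain
$$r_n\le\nu\rho^{dk}\qquad\text{and}\qquad N\le\tfrac13C_0\,m(k+1)\rho^{-\eta mk}.\tag{4}$$
Now apply Lemma 4.2 with $c=C_0$ and $J=m(k+1)$, noting that $\rho^{dk}=\rho^{-d}(\rho^J)^{d/m}$. ∎

This proves the rates in Table 1. The comparison with the published constants is carried out in Section 7.1.

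**Corollary 4.4.** *Under the same assumptions, $(\star)$ holds exactly as printed in each of the following cases.*

1. *For every budget, if $C_0\le KC$. This is so when $\delta=1$, $V\ge(2/\sqrt d)^{d-m}$, $d\ge2m$ and $\chi\le4$.*
2. *For all sufficiently large budgets, if $\eta>0$.*

The condition $\chi\le4$ holds if $m=1$ or $\operatorname{dist}(A,\hat A)\le0.96$. The published constants cannot be valid for all budgets and all $\hat A$ at once.

**Example 4.5.** For $d=4$ and $m=2$, there are $f$, $\hat A$ and $n$ for which $(\star)$ fails, although $\tilde n\ge e$ and both assumptions hold with $\delta=1$ and $V=36$.

## 5. DISCUSSION AND CONCLUSION

Inequality (4) explains the factor $d/m$. Up to constants, a given budget guarantees the same depth in the learned tree as in the default tree. The learned tree shrinks its cells by a factor of three every $m$ levels, while the default tree needs $d$ levels.

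The worst-case rate $\tilde O(n^{-\beta/d})$ in the abstract of [ST] needs neither assumption. All centres at the first depth with $h3^h>N$ are evaluated. So (2) and the Lipschitz property give $r_n\le\tilde O(n^{-1/m})$, and $1/m\ge\beta/d$.

Our result differs from the printed theorem in two ways. It requires Assumption 2.4, without which the printed theorem is false. Outside the cases of Corollary 4.4, it has the constant $C_0$ in place of $C_1$, and we have not optimized the dependence of $C_0$ on $\chi$ and $\delta$. It would be useful to have a similar analysis for a search that stays inside $\mathcal X$, where part (b) might be weakened.

## References

Bachoc, F., Cesari, T., and Gerchinovitz, S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021. arXiv:2102.01977.

Bartlett, P. L., Gabillon, V., and Valko, M. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019. arXiv:1810.00997.

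Chen, Y., Chi, Y., Fan, J., and Ma, C. Spectral methods for data science: A statistical perspective. *Foundations and Trends in Machine Learning*, 2021.

Grill, J.-B., Valko, M., and Munos, R. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.

Letham, B., Calandra, R., Rai, A., and Bakshy, E. Re-examining linear embeddings for high-dimensional Bayesian optimization. *NeurIPS*, 2020. arXiv:2001.11659.

Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

Qian, H. and Yu, Y. Scaling simultaneous optimistic optimization for high-dimensional non-convex functions with low effective dimensions. *AAAI*, 2016.

[ST] Sunkara, R. and Tripathy, A. Adaptive partitioning schemes for optimistic optimization. *ICML*, PMLR 267:58029–58064, 2025. arXiv:2610.04039.

Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016. arXiv:1301.1942.

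## 6. Omitted details for Section 3

Let $\alpha\ge1$ be the largest $\ell_1$ norm of a row of $A$. Put $\kappa_1=3^{\lceil\log_3(\sqrt m\alpha)\rceil}$ and $\kappa_2=\sqrt m/\sigma$. The constants of [ST], defined when $\kappa_2>1$, are
$$\begin{aligned}
l_f&=f^*-\min_{\kappa_1\mathcal X}f, & l_g&=f^*-\min_{\|t\|_\infty\le\kappa_2\alpha}g(Mt),\\
\tilde h_1&=d\log_3\kappa_1, & \tilde h_2&=m+m\left\lceil\log_3\tfrac{2\sqrt m\kappa_2}{\kappa_2-1}\right\rceil,\\
\nu_{\mathcal A}&=\max\{\nu,l_f\}\rho^{(1-\beta)(m-1)-\tilde h_1}, & \Gamma&=\max\{\nu_{\mathcal A},l_g\}\rho^{-\beta\tilde h_2},\\
\tilde h_3&=-\lfloor\log_\rho(\nu_{\mathcal A}/\nu)\rfloor, & \tilde h_4&=-\lfloor\log_{\rho^\beta}(\Gamma/\nu_{\mathcal A})\rfloor .
\end{aligned}$$
These definitions give $\nu_{\mathcal A}\ge\nu$ and $\tilde h_3\ge0$, as well as
$$\tilde h_4\ge\tilde h_2\ge2m,\qquad \Gamma\ge\nu\rho^{-\beta(\tilde h_4-1)},\qquad C_1\ge KC\rho^{\eta\tilde h_4}.\tag{5}$$

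## 7. Proofs

### 7.1. Proof of Corollary 4.4

It suffices to find an integer $k\ge0$ satisfying (4) with $KC$ in place of $C_0$. Indeed, put $J=mk+\tilde h_4-1\ge m(k+1)$. By (5), $\rho^\eta\ge1/3$ and $\beta m\le d$,
$$C_1J\rho^{-\eta J}\ge\tfrac13KC\,m(k+1)\rho^{-\eta mk}\ge N,\qquad \Gamma\rho^{\beta J}\ge\nu\rho^{\beta mk}\ge r_n.$$
Lemma 4.2 then gives $(\star)$.

*Case 1.* If $C_0\le KC$, then (4) supplies $k$. Under the listed conditions, $3^{q+1}\le36m\sqrt d\le18d^{3/2}$, so $q+1\le3+\frac32\log d\le3\sqrt d$. Since $K=(3d)^{d-m}(144\sqrt m)^m$,
$$\frac{C_0}{KC}\le\frac{3\sqrt d\,(\sqrt{md}/4)^m\,b}{(3d)^{d-m}}.$$
If $b=2$, this is at most $6\sqrt d\,(\sqrt{m/d}/12)^m\le6\sqrt m/12^m\le1$. Otherwise $b\le(2\sqrt d)^{d-m}(2/\sqrt{dm})^m$, and it is at most $3\sqrt d\,2^{-m}\bigl(2/(3\sqrt d)\bigr)^{d-m}\le1$.

*Case 2.* If $m\ge2$, then $d/m>\beta$, so the bound of Theorem 4.3 is eventually smaller than that of $(\star)$.

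If $m=1$ and $\rho^{-\eta}<3$, keep the factor $(\rho^{-\eta}/3)^{(d-1)k}$ discarded in (3). By (4), $k\to\infty$ with $n$, so this factor is eventually below $KC/C_0$.

Finally, let $m=1$ and $\rho^{-\eta}=3$. Take the least $h$ with $h3^h>N$, so that every depth-$h$ centre is evaluated. Put $p=\lceil\log_3\sqrt d\rceil$ and $k=\max\{0,h-p\}$. Then
$$N<h3^h\le9^p(k+1)3^k,\qquad 9^p\le9d\le K/3.$$
It remains to show $r_n\le\nu\rho^{dk}$, which we know for $k=0$. For $k\ge1$, let $x$ be the centre of a depth-$dk$ cell of $\mathcal P$ containing a maximizer. By (2), some evaluated $y$ has $|Ay-Ax|\le3^{-k}$. The point $x+A^\top(Ay-Ax)$ lies in the closure of that cell and has value $f(y)$. Assumption 2.2 completes the proof. ∎

### 7.2. Proof of Proposition 2.5

Let $L>0$ be a Lipschitz constant of $g$. By compactness and the first hypothesis, there is $\epsilon\in(0,1)$ such that $Ay\in(1-\epsilon)A\mathcal X$ whenever $y\in S$ and $f(y)\ge f^*-\epsilon$. For such $y$, the fibre $F_y$ contains a $(d-m)$-dimensional ball of radius $\epsilon$. Thus (b) holds for every $\delta\le\epsilon/L$. Since $A\mathcal X\subseteq AS$, we may also choose the maximizer $x^*$ in $(1-\epsilon)\mathcal X$.

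If $\rho^d\ge1/3$, then (a) holds for every $\delta\le\nu/L$. Otherwise $\ker A$ lies in no coordinate hyperplane, so it contains a vector $w$ with no zero coordinate. Scale $w$ so that $x^*+sw\in\mathcal X$ for $s\in[0,1]$. All these points are maximizers.

At depth $dk$, the cuts in each coordinate are spaced $2\cdot3^{-k}$ apart. Consider the set of $s$ for which a given coordinate of $x^*+sw$ is within $3^{-k}/(2d)$ of a cut. Its measure tends to $1/(2d)$ as $k\to\infty$. So for every $k\ge k_0$, say, some $s$ avoids all $d$ of these sets. The ball of radius $3^{-k}/(2d)$ about $x^*+sw$ then lies in a single cell.

As $f(x^*+v)=f(x^*+sw+v)$, Assumption 2.2 gives (a) for every $\delta\le3^{-k_0}/(2d)$. ∎

### 7.3. Facts shared by the examples

In each example $d=4$, $A=[I_m\ 0]$, and for some $c,s>0$ and $z^*\in[-1,1]^m$,
$$c\|z-z^*\|^s\le-g(z)\le\|z-z^*\|^s\qquad\text{on }[-1,1]^m.$$
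The sides of a depth-$h$ cell of $\mathcal P$ lie between $\frac23\,3^{-h/4}$ and $6\cdot3^{-h/4}$. Hence Assumption 2.2 holds with $\nu=9^s$ and $\rho=3^{-s/4}$.

Every cell meeting the fibre over $z^*$ is near-optimal, and every near-optimal cell lies within $O(3^{-h/4})$ of that fibre. Their number is therefore $\Theta(3^{(4-m)h/4})$. So $\eta=(4-m)/s$ once $C$ is large enough in terms of $c$ and $s$.

Every positive integer occurs as $N$, since $n/\sum_{t\le n}t^{-1}$ grows from $1$ to infinity in steps of at most $1$. Also $N=n^{1-o(1)}$. A centre remains a centre at all later depths. If a cell is not opened, its centre is the only possible query in its interior.

When $m=1$, we have $\beta=4$, and $A$ maps $\hat{\mathcal A}$ to the trisection of $[-2,2]$ for every $\hat A$. We use the following observation on this interval.

**Observation.** Let an interval $I$ contain exactly $p$ depth-$h$ centres, each strictly better than all depth-$h$ centres outside $I$. Take $N=hp$. Each depth from $1$ to $h$ allows at least $p$ openings, so at these depths every evaluated cell with centre in $I$ is opened. If all $p$ cells are evaluated at depth $h$, then no other cell is opened at that depth.

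### 7.4. Proof of Example 2.6

Set $a_1=3$, $a_{j+1}=a_j^2+2$ and $\epsilon_j=3^{-a_j^2}$. Let $I_j=[2-8\cdot3^{-a_j},\,2-4\cdot3^{-a_j}]\subseteq[\frac53,2]$, which is a cell of depth $a_j$. Define the 1-Lipschitz function
$$g(z)=-\min\Bigl\{|z-\tfrac23|,\ \inf_j\bigl(\epsilon_j+\operatorname{dist}(z,I_j)\bigr)\Bigr\}.$$
Here $z^*=2/3$ and $s=1$, so $\eta=3$. Part (a) holds with $\delta=1$.

Fix $j$, and put $a=a_j$ and $h=a^2$. Every depth-$h$ centre is at distance at least $2\epsilon_j$ from the cell endpoints $2/3$ and $2$. The intervals $I_l$ with $l>j$ lie in $[2-\frac89\epsilon_j,2]$, and $\epsilon_l>\epsilon_j$ for $l<j$. It follows that $g=-\epsilon_j$ on $I_j$, while $g<-\epsilon_j$ at every depth-$h$ centre outside $I_j$.

Apply the observation with $I=I_j$ and $p=3^{h-a}$. Since $p\ge3^a$, all cells of depth at most $a$ are opened. By induction, so are all descendants of $I_j$ through depth $h$. No other cell is opened at depth $h$, so every later query lies in $I_j$. Hence $r_n=3^{-h}$ with $N=h3^{h-a}$, which gives $r_n=n^{-1-o(1)}$. ∎

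### 7.5. Proof of Example 2.7

Let $g(z)=-\min\{1,(1-z)^5\}$ for $z\le1$, and $g(z)=1-z$ for $z\ge1$. Here $z^*=1$ and $s=5$, so $\eta=3/5$. On each bounded interval, $-g(z)$ is at least a positive multiple of $|z-1|^5$. After increasing $C$, we may therefore take $\mathcal D$ to contain the unit neighbourhood of $S$, and (b) holds.

By induction, the depth-$i$ cell containing $1$ is $[1-3^{1-i},1+3^{-i}]$ for even $i$ and $[1-3^{-i},1+3^{1-i}]$ for odd $i$. Take $a$ odd, $h=5a$ and $I=[1-3^{-a},1]$. This interval contains $p=(3^{4a}-1)/4$ depth-$h$ centres. They have values above $-3^{-h}$, and all other depth-$h$ centres have values at most $-3^{-h}$. Take $N=hp$.

Suppose the depth-$h$ cell containing $1$ is opened. Then so are its ancestors. At depths $a$ and beyond, a cell whose interior meets $I$ either contains $1$ or lies in $I$. By the observation and induction on the depth, all $p$ cells in $I$ are evaluated at depth $h$. They use all the openings at that depth, a contradiction.

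That cell is therefore not opened, and every query is at distance at least $3^{-h}$ from $1$. Thus $r_n\ge3^{-25a}$, while $N=3^{4a+o(a)}$. ∎

### 7.6. Proof of Example 4.5

For an integer $a\ge2$, let $\sigma=3^{-a}$ and $z^*=(0,8\sigma)$. Define
$$\hat A^\top t=\tfrac1{\sqrt2}\bigl(t_1-t_2,\ \sigma(t_1+t_2),\ \sqrt{1-\sigma^2}\,(t_1+t_2),\ 0\bigr),$$
$$g(z)=-\min\{\|z-z^*\|,2\}-\max\{0,1-|z_1-4|\}.$$
The singular values of $M$ are $1$ and $\sigma$. Here $s=1$, $\eta=2$ and $\beta=5/3$. Both assumptions hold with $\mathcal D=3\mathcal X$, $\delta=1$ and $V=36$, and $C$ can be chosen independently of $a$.

We have $\alpha=1$, $l_f,l_g\le3$ and $\kappa_2\ge\sqrt2$. So $\Gamma$, $C_1$ and $1/C_1$ are bounded independently of $a$, and $(\star)$ asserts $r_n\le n^{-5/6+o(1)}$ uniformly in $a$.

Take $h=2a-1$ and $N=h3^{h-1}$. All cells of smaller depth are opened, and exactly one third of the depth-$h$ cells are opened. In the coordinates $t$, these cells have sides $w=4\sqrt2$ and $3w$, so their centres have $z_1\in4\mathbb Z$. A fraction at most $3^{-a}$ of the centres have $z_1=4$ and value $-3$. All the others have value at least $-2$.

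Hence the cell centred at $(w,0)$, whose value is $-3$, is not opened. It contains the ball of radius $w/2$ about $(w,w)=M^{-1}z^*$. Every other query therefore has $\|z-z^*\|\ge\sigma w/2\ge\sigma$. So $r_n\ge3^{-a}=n^{-1/2-o(1)}$, contradicting $(\star)$ for large $a$. ∎
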